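\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hV}{\widehat{\mathrm{Var}}{}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Swap-Averaged $k$-Variance:\\ Optimal Estimation in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-variance of a measure is a rescaled expected cost of matching two
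independent $k$-samples. Solomon, Greenewald, and Nagaraja bounded the error of
its empirical estimator for every measure of bounded support in $\R^d$. We show
that averaging their estimator over random swaps between the two samples divides
their bound by $k^{\min\{1/4,\,2/d\}}$, with the same data and no further
assumptions. The new bound is sub-Gaussian, and we prove that in no dimension
can any estimator improve on it by more than an absolute constant. In
particular, $k$-variance can be estimated at the parametric rate uniformly in
$k$ if and only if $d\geq8$. The estimator also adapts to low-dimensional and
clustered supports.
\end{abstract}

\section{Introduction}

Solomon, Greenewald, and Nagaraja \cite{SGN} proposed to summarize a probability
measure $\mu$ on $\R^d$ by its \emph{$k$-variance} $\Var_k(\mu)$. This is half
the expected squared Wasserstein distance between two independent $k$-samples
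from $\mu$, multiplied by a scaling factor $\rho(k,d)$. Their estimator $\hV_k$
averages $n$ independent matching costs and so consumes $2kn$ observations.
Their main theorem \cite[Theorem 9.1]{SGN} states that if $\mu$ is supported in
a set of radius $R$, then
\begin{equation}\label{eq:old}
\PP\left(|\hV_k-\Var_k(\mu)|\geq\rho(k,d)R^2\sqrt{\frac{\log(kn)}{kn}}\right)
\leq\frac{2}{k^2n^2}.
\end{equation}
They also asked whether a more efficient estimator exists.

The order $\rho(k,d)R^2/\sqrt{kn}$ cannot be improved for $\hV_k$ itself. If
$\mu$ has two atoms, the matching cost is determined by the imbalance between
the two samples, and it fluctuates as much as \eqref{eq:old} allows, apart from
the logarithm. Most of this noise, however, comes from the arbitrary decision of
which observations belong to which sample. It can be averaged away by pairing
the observations and exchanging the two members of each pair at random.

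We determine how much noise remains. After averaging, \eqref{eq:old} holds with
its threshold multiplied by
\[
Ck^{-1/4}\quad\text{if }d\leq8,\qquad\qquad Ck^{-2/d}\quad\text{if }d\geq8,
\]
and no estimator does better. The exponent $1/4$ is caused by stepping stones: a
mass of only $k^{-1/2}$ placed between two clusters changes the $k$-variance by
a constant factor. This effect is dominant up to dimension eight.

\paragraph{Contributions.} We improve \eqref{eq:old} to the minimax rate under
its original hypothesis. After defining the estimator and stating the results
(Section~\ref{sec:estimator}), we
\begin{itemize}
\item show that truncating the quadratic cost has a small effect on the averaged
matching cost, for every configuration of points (Section~\ref{sec:trunc});
\item deduce a sub-Gaussian bound in terms of covering numbers, which settles
all dimensions $d\neq8$ and covers low-dimensional and clustered measures
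(Section~\ref{sec:conc});
\item remove the logarithm that this bound leaves in dimension eight
(Section~\ref{sec:eight}); and
\item prove matching lower bounds for arbitrary estimators, and for the number
of swaps that our estimator needs (Section~\ref{sec:lower}).
\end{itemize}

\section{Related work}

The closest earlier result is \eqref{eq:old}, which comes from the bounded
differences inequality. A $\W_1$ version of $k$-variance is used in
generalization bounds in \cite{Chuang}. Averages of transport costs over
subsamples, with deviation bounds of Hoeffding type, are studied in
\cite{Fatras}. We know of no earlier improvement on the order of \eqref{eq:old}
that holds for all measures of bounded support, and of no minimax lower bound
for this problem.

Much more is known for regular measures. The central limit theorem of \cite{dBL}
has a degenerate limit when the two underlying laws coincide, which is our
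situation. For uniform points in a cube, concentration of the matching cost is
studied in \cite{GT,DMT,GKT}. For the uniform law on the flat torus, Feng and
Mordant \cite{FM} and Feng \cite{Feng} recently found the limit law and the
variance of the quadratic cost between a $k$-sample and the law itself. That
variance has order $k^{-2}$ for $d=2,3$, order $k^{-2}\log k$ for $d=4$, and
order $k^{-1-4/d}$ for $d\geq5$. The two-atom example shows that such rates fail
for general measures. Our results say that for $d\geq8$, averaging over swaps
gives the two-sample cost a variance $O(k^{-1-4/d})$ for \emph{every} measure of
bounded support. For $d\leq7$ the worst-case order is $k^{-3/2}$.

Several ingredients of our proofs are borrowed. Bounding a sum of influences by
restricting an optimizer is the standard treatment of conditional Rademacher
averages \cite{BLM}. Those averages increase when points are added, whereas
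quadratic matching costs need not, and this is the main difficulty here.
Lemma~\ref{lem:exp} is a form of convex concentration on the discrete cube
\cite{Tal,Maurey}. The reflection step in Lemma~\ref{lem:loc} is modeled on
Anderson's inequality \cite{Anderson} and on the fact that the local Gaussian
width of a symmetric convex set is largest at its center; see
\cite{Chatterjee,PN} for local widths in least squares estimation. The use of
covering numbers and clusters follows \cite{WB,SGN}.

\section{Preliminaries}

Throughout, $C$ denotes a positive absolute constant whose value may change. We
write $|\cdot|$ for the Euclidean norm on $\R^d$, $s\wedge t=\min\{s,t\}$, and
$s_\pm=\max\{\pm s,0\}$.

\subsection{$k$-variance}

Let $k\geq2$, and let $\mu_k,\mu_k'$ be the empirical measures of two
independent $k$-samples from $\mu$. Following \cite{SGN}, set
\[
\theta_k(\mu):=\E\,\W_2^2(\mu_k,\mu_k'),\qquad
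\Var_k(\mu):=\tfrac12\rho(k,d)\,\theta_k(\mu),
\]
where $\rho(k,1)=k$, $\rho(k,2)=k/\log k$, and $\rho(k,d)=k^{2/d}$ for $d\geq3$.
The quantity $k\W_2^2(\mu_k,\mu_k')$ is the least total squared length of a
perfect matching between the two samples.

\subsection{Signings and truncated matchings}

A \emph{configuration} $z$ is a finite list of pairs $(x_i,y_i)$ of points in
$\R^d$. We write $Z$ for the set of all its points, regarded as distinct even
when their positions agree. A \emph{signing} is a vector $\xi\in\{\pm1\}^Z$ with
$\xi_{x_i}=-\xi_{y_i}$ for all $i$. A \emph{random signing} is a uniformly
distributed one. For fixed $v\in\R^Z$,
\[
\ip{\xi}{v}=\sum_i\xi_{x_i}(v_{x_i}-v_{y_i})
\]
is then a Rademacher sum whose squared coefficients add up to at most
$2\|v\|_2^2$. It vanishes for constant $v$, and
$\E\ip{\xi}{\one_A}^2\leq|A|$ for $A\subseteq Z$.

For $\Lambda>0$, let $c_\Lambda(a,b):=|a-b|^2\wedge\Lambda$. A \emph{matching
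for $\xi$} is a partition of $Z$ into ordered pairs $(a,b)$, called edges, with
$\xi_a=1$ and $\xi_b=-1$. Define
\[
T_\Lambda(z,\xi):=\min_{M}\sum_{(a,b)\in M}c_\Lambda(a,b),\qquad
H_\Lambda(z):=\E_\xi\, T_\Lambda(z,\xi),
\]
where $M$ ranges over matchings for $\xi$. We fix a minimizer $M_\xi$ for each
signing. The untruncated versions are denoted by $T$ and $H$. Whenever a
configuration is fixed, expectations refer to the random signing.

\subsection{Duality}

Call $(u,w)\in\R^Z\times\R^Z$ \emph{$\Lambda$-feasible} if its \emph{slack}
\[
\sigma(a,b):=c_\Lambda(a,b)+w_a+w_b-u_a+u_b
\]
is nonnegative for all $a,b\in Z$. This condition does not involve the signing.
Taking $a=b$ shows that $w\geq0$.

\begin{lemma}[Duality]\label{lem:dual}\leavevmode
\begin{enumerate}
\item[(a)] If $(u,w)$ is $\Lambda$-feasible, then for every signing $\xi$,
\[
\ip{\xi}{u}-\|w\|_1=T_\Lambda(z,\xi)-\sum_{(a,b)\in M_\xi}\sigma(a,b)
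\leq T_\Lambda(z,\xi).
\]
\item[(b)] For each $\xi$, equality holds for a $\Lambda$-feasible pair of the
form $u=(f-g)/2$, $w=-(f+g)/2$. Here $f,g:\R^d\to\R$ are
$2\sqrt\Lambda$-Lipschitz with oscillation at most $\Lambda$, and $|x|^2-f(x)$
and $|x|^2-g(x)$ are convex.
\item[(c)] If $(u',w')$ and $(u'',w'')$ are $\Lambda$-feasible with slacks
$\sigma'$ and $\sigma''$, then the \emph{reflected average}
$\big(\frac{u'-u''}2,\frac{w'+w''}2\big)$ is $\Lambda$-feasible with slack
$\frac12(\sigma'(a,b)+\sigma''(b,a))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (c) follow by substitution. For (b), linear programming duality
gives $f^0$ on the positive points and $g^0$ on the negative points with
$f^0_a+g^0_b\leq c_\Lambda(a,b)$ and total sum $T_\Lambda(z,\xi)$. Put
\[
f(x):=\min_{b:\,\xi_b=-1}\big(c_\Lambda(x,b)-g^0_b\big),\qquad
g(x):=\min_{a\in Z}\big(c_\Lambda(a,x)-f(a)\big).
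\]
Then $f(a)+g(b)\leq c_\Lambda(a,b)$ on $Z\times Z$, which is feasibility. Also
$f\geq f^0$ on the positive points and $g\geq g^0$ on the negative points, which
forces equality in (a). The regularity properties hold for each function
$c_\Lambda(\cdot,b)$ and are preserved by adding constants and taking minima.
\end{proof}

We call the pair in (b) the \emph{optimal pair} and regard it as a function of
$\xi$. Adding a constant to $u$ changes neither its slack nor its value.

\section{Swap-averaged $k$-variance}\label{sec:estimator}

\begin{definition}[Swap-averaged estimator]
Arrange $2kn$ independent observations from $\mu$ into configurations
$z^1,\dots,z^n$ of $k$ pairs each. Given $B\geq1$, draw independent random
signings $\xi^{j,l}$ and set
\[
\hV_k^{(B)}:=\frac{\rho(k,d)}{2}\cdot\frac1{knB}
\sum_{j=1}^n\sum_{l=1}^B T(z^j,\xi^{j,l}).
\]
\end{definition}

Exchanging points within pairs preserves the law of the data. Hence
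$\hV_k^{(B)}$ is unbiased, and $\hV_k^{(1)}$ has the same law as the estimator
$\hV_k$ of \cite{SGN}. Our rates involve the exponent
\[
\kappa_d:=\min\{1/2,\ 4/d\}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\mu$ be supported in a ball of radius $R$ in $\R^d$. For all $k\geq2$,
$n,B\geq1$, and $t>0$,
\[
\PP\left(\big|\hV_k^{(B)}-\Var_k(\mu)\big|\geq
C\rho(k,d)R^2\sqrt{\Big(k^{-\kappa_d}+\frac1B\Big)\frac{t}{kn}}\right)
\leq2e^{-t}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d,n\geq1$, $k\geq2$, and $0<t\leq4n\sqrt k$. For every estimator
$\widehat V$ based on $2kn$ independent observations, possibly randomized, there
is a measure $\mu$ on the ball of radius $R$ in $\R^d$ such that
\[
\PP\left(\big|\widehat V-\Var_k(\mu)\big|\geq
\frac1C\,\rho(k,d)R^2\sqrt{k^{-\kappa_d}\,\frac{t}{kn}}\right)
\geq\frac14e^{-t}.
\]
\end{theorem}

\begin{corollary}[Mean squared error]\label{cor:mse}
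Up to absolute constants, the worst-case mean squared error of $\hV_k^{(B)}$
over measures on a ball of radius $R$ is
$\rho(k,d)^2R^4(k^{-\kappa_d}+1/B)/(kn)$, and the minimax mean squared error is
$\rho(k,d)^2R^4k^{-\kappa_d}/(kn)$.
\end{corollary}

\begin{remark}[Comparison with \eqref{eq:old}]
Take $B=\lceil k^{\kappa_d}\rceil$ and $t=2\log(kn)$. Theorem~\ref{thm:upper}
then has the failure probability of \eqref{eq:old}, and its threshold is smaller
by a factor of order $k^{\kappa_d/2}$. This $t$ is within the range of
Theorem~\ref{thm:lower}. The price is $B\leq\lceil\sqrt k\rceil$ assignment
problems per configuration in place of one. In units of $R^2/\sqrt{kn}$, the
worst-case root mean squared errors have the following orders:
\[
\begin{array}{l|cccc}
 & d=1 & d=2 & 3\leq d\leq7 & d\geq8\\ \hline
\text{estimator of \cite{SGN}} & k & k/\log k & k^{2/d} & k^{2/d}\\
\text{swap-averaged (minimax)} & k^{3/4} & k^{3/4}/\log k & k^{2/d-1/4} & 1
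\end{array}
\]
Thus the parametric rate is attainable uniformly in $k$ exactly when $d\geq8$.
With $n=1$, the minimax error tends to zero as $k\to\infty$ exactly when
$d\geq3$, while $\hV_k$ requires $d\geq5$.
\end{remark}

\section{Truncating the cost}\label{sec:trunc}

We first show that long edges contribute little to $H$. Suppose that the optimal
potentials of two signings have the same coarse description. Their reflected
average then has a small first component, so it is feasible for a more severely
truncated cost. If coarse descriptions have low entropy, passing to such an
average loses little.

\subsection{A localization inequality}

\begin{lemma}[Convex concentration, cf.\ \cite{Tal,Maurey}]\label{lem:exp}
Let $\varepsilon$ be uniform on $\{\pm1\}^k$, and let $\mathcal A$ be a nonempty
finite subset of $\R^k\times\R$. Then
\[
\log\E\exp\max_{(v,b)\in\mathcal A}\big(\varepsilon\cdot v+b-\|v\|_2^2\big)
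\leq\E\max_{(v,b)\in\mathcal A}(\varepsilon\cdot v+b).
\]
\end{lemma}

\begin{proof}
Let $k=1$. Write $A_\pm$ and $A^0_\pm$ for the maxima on the left and on the
right at $\varepsilon=\pm1$. By symmetry assume $A_+\geq A_-$, and let $(v,b)$
attain $A_+$. Then $A_+-A_-\leq2|v|$, $A^0_+\geq A_++v^2$, and $A^0_-\geq A_-$.
The left side is therefore
\[
\frac{A_++A_-}2+\log\cosh\frac{A_+-A_-}2\leq\frac{A_++A_-+v^2}2
\leq\frac{A^0_++A^0_-}2.
\]
For $k>1$, apply this to $\varepsilon_k$ with the other signs fixed. The new
exponent is an average of two maxima. By convexity of $\|\cdot\|_2^2$, it is at
most the penalized maximum in $k-1$ variables for the family
\[
\Big(\frac{(v_i+v_i')_{i<k}}2,\ \frac{b+b'+v_k-v_k'}2\Big),
\qquad(v,b),(v',b')\in\mathcal A.
\]
This family has the same expected unpenalized maximum as $\mathcal A$, so
induction completes the proof.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
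Let $u\in\R^Z$, $\tau\in\R$, and a label $L$ be functions of a random signing
$\xi$. Suppose that $L$ has Shannon entropy at most $h$ and that
$u=\psi+v+\bar v$, where $\psi$ depends only on $L$. For a value $\ell$ of the
label, put
\[
F_\ell(\eta):=\max_{L(\xi')=L(\xi'')=\ell}
\Big[\Big\langle\eta,\frac{u'-u''}2\Big\rangle-\frac{\tau'+\tau''}2\Big],
\]
where primes indicate values at $\xi'$ and $\xi''$. If $\eta$ is a random
signing independent of $\xi$, then
\[
\E[\ip{\xi}{u}-\tau]\leq\E F_L(\eta)+\E\ip{\xi}{\psi}
+\sqrt{8h\,\E\|v\|_2^2}+2\,\E\|\bar v\|_1.
\]
\end{lemma}

\begin{proof}
Let $G_\ell(\eta):=\max_{L(\xi')=\ell}[\ip{\eta}{v'}-\tau'-\|\bar v'\|_1]$ and
$g_\ell:=\E G_\ell(\eta)$. For $s>0$, set
\[
Y:=s\big(\ip{\xi}{v}-\tau-\|\bar v\|_1-g_L\big)-2s^2\|v\|_2^2.
\]
Lemma~\ref{lem:exp}, applied to the family that defines $sG_\ell$, gives
$\E[e^Y\one_{L=\ell}]\leq1$ for each $\ell$. With $p(\ell):=\PP(L=\ell)$, it
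follows that $\E[p(L)e^Y]\leq1$. Jensen's inequality yields
$\E Y\leq\E\log(1/p(L))\leq h$. Optimizing over $s$,
\[
\E\big[\ip{\xi}{v}-\tau-\|\bar v\|_1\big]\leq\E g_L+\sqrt{8h\,\E\|v\|_2^2}.
\]
The quantity $\ip{\xi}{u}-\tau$ exceeds the bracket by at most
$\ip{\xi}{\psi}+2\|\bar v\|_1$. It remains to compare $g_\ell$ with $F_\ell$. We
have $G_\ell(\eta)\leq\max_{L(\xi')=\ell}[\ip{\eta}{u'-\psi}-\tau']$, and $\psi$
is the same for all these $\xi'$. It cancels when we add the bounds at $\eta$
and $-\eta$, so $\frac12(G_\ell(\eta)+G_\ell(-\eta))\leq F_\ell(\eta)$. Since
$\eta$ is symmetric, $g_\ell\leq\E F_\ell(\eta)$.
\end{proof}

\subsection{The effect of truncation}

Let $S\subset\R^d$ have diameter $D\in(0,\infty)$, and let $N(r)$ be the least
number of closed balls of radius $r$ that cover $S$.

\begin{proposition}[Halving the truncation level]\label{prop:halve}
For every configuration $z$ of at most $k$ pairs in $S$ and every $\lambda>0$,
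\[
H_{2\lambda}(z)-H_\lambda(z)\leq4\lambda\sqrt{k\,m(\lambda)},
\qquad m(\lambda):=N(\sqrt\lambda/24)\wedge2k.
\]
\end{proposition}

\begin{proof}
Let $(u,w)$ be the optimal pair for $\Lambda=2\lambda$. Then $u$ is
$3\sqrt\lambda$-Lipschitz, and after adding a constant,
$\|u\|_\infty\leq\lambda$. Partition $Z$ into $m\leq m(\lambda)$ cells of
diameter at most $\sqrt\lambda/12$. On each cell, let $\psi$ be the multiple of
$\lambda/2$ nearest to the value of $u$ at a fixed point of the cell. Then
$\|\psi\|_\infty\leq\lambda$, $\|u-\psi\|_\infty\leq\lambda/2$, and $\psi$ takes
at most $5^m$ values.

Apply Lemma~\ref{lem:loc} with $L=\psi$, $\tau=\|w\|_1$, and $\bar v=0$. Its
left side is $H_{2\lambda}(z)$. If two signings have the same label, their
reflected average $(\tilde u,\tilde w)$ is $2\lambda$-feasible and satisfies
$|\tilde u_a-\tilde u_b|\leq\lambda$ for all $a,b$. It is therefore
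$\lambda$-feasible, which gives $F_\ell(\eta)\leq T_\lambda(z,\eta)$. Summing
over the cells $A$,
\[
\E\ip{\xi}{\psi}\leq\lambda\sum_A\E|\ip{\xi}{\one_A}|
\leq\lambda\sum_A\sqrt{|A|}\leq\lambda\sqrt{2km}.
\]
Finally, $8h\,\E\|v\|_2^2\leq4\lambda^2km\log5$, and $\sqrt2+2\sqrt{\log5}<4$.
\end{proof}

Let $\Gamma_k(\lambda)$ be the supremum of $H(z)-H_\lambda(z)$ over
configurations of at most $k$ pairs in $S$. This is a nonincreasing function of
$\lambda$. Put $\lambda_j:=2^{-j}D^2$. Since $H=H_{\lambda_0}$, telescoping
gives
\begin{equation}\label{eq:Gamma}
\Gamma_k(\lambda)\leq4\sum_{j\geq1:\ 2\lambda_j>\lambda}
\lambda_j\sqrt{k\,m(\lambda_j)}.
\end{equation}
Integrating, and using that $N$ is nonincreasing,
\begin{equation}\label{eq:intGamma}
\int_0^\infty\Gamma_k\leq8\sum_{j\geq1}\lambda_j^2\sqrt{k\,m(\lambda_j)}
\leq Ck\,I_k(S),\qquad
I_k(S):=\int_0^Dr^3\Big(1\wedge\sqrt{N(r)/k}\Big)\,dr.
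\end{equation}
For $\lambda\leq\Lambda$, the $c_\Lambda$-optimal matching $M_\xi$ is a
competitor for $T_\lambda$. Consequently,
\begin{equation}\label{eq:excess}
\E\sum_{(a,b)\in M_\xi}\big(c_\Lambda(a,b)-\lambda\big)_+\leq\Gamma_k(\lambda).
\end{equation}
This also holds for $\lambda>\Lambda$, when the left side is zero.

\section{Variance of swap-averaged $k$-variance}\label{sec:conc}

\subsection{Influence of a pair}

Fix $\Lambda>0$ and a configuration $z$ of $k$ pairs in $S$. Let $z_A$ consist
of the pairs with index in $A$, and let $z_{-i}$ consist of all pairs but the
$i$th. Let $c(a)$ be the $c_\Lambda$-cost of the edge of $M_\xi$ containing $a$.
Define
\[
\Delta_i:=H_\Lambda(z)-H_\Lambda(z_{-i}),\qquad e_a:=\E\,c(a).
\]

\begin{proposition}[Influences]\label{prop:infl}\leavevmode
\begin{enumerate}
\item[(a)] $\sum_{i\in A}\Delta_i\leq H_\Lambda(z_A)$ for every set $A$ of
indices.
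\item[(b)] $-\Delta_i\leq2(e_{x_i}+e_{y_i})$ for every $i$.
\item[(c)] $|\Delta_i|\leq4\Lambda$ for every $i$, and
$\sum_i\Delta_i^2\leq34\int_0^\infty\Gamma_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $(u,w)$ be the optimal pair and put
$\omega_i:=\xi_{x_i}(u_{x_i}-u_{y_i})-w_{x_i}-w_{y_i}$, so that
$T_\Lambda(z,\xi)=\sum_i\omega_i$. Restrictions of $(u,w)$ remain feasible.
Lemma~\ref{lem:dual}(a) for $z_{-i}$ gives $\Delta_i\leq\E\omega_i$, and for
$z_A$ it gives $\sum_{i\in A}\E\omega_i\leq H_\Lambda(z_A)$.

For (b), fix the signs of $z_{-i}$. Superimpose the optimal matchings $M^+$ and
$M^-$ for the two ways of signing pair $i$, with edges directed from positive to
negative. Each positive point of $z_{-i}$ has two outgoing edges, and each
negative point of $z_{-i}$ has two incoming edges. Each of $x_i,y_i$ has one
incoming and one outgoing edge. The edges therefore split into paths of at most
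three edges from positive to negative points of $z_{-i}$, and possibly a cycle
on $\{x_i,y_i\}$.

Discard the cycle and replace each path by a single edge. Since
$\sqrt{c_\Lambda}$ satisfies the triangle inequality, this at most triples the
cost of a path, and only edges meeting $\{x_i,y_i\}$ are affected. The result is
a $2$-regular bipartite multigraph, which is a union of two matchings of
$z_{-i}$. With superscripts referring to $M^\pm$, we obtain
\[
2T_\Lambda(z_{-i},\xi)\leq\sum_\pm
\big[T_\Lambda^\pm+2c^\pm(x_i)+2c^\pm(y_i)\big].
\]
Averaging over the remaining signs proves (b).

The first claim in (c) follows from (a) with $A=\{i\}$ and from (b). For the
second, take $A=\{i:\Delta_i>\lambda\}$ in (a). Since
$H_\Lambda(z_A)\leq H(z_A)\leq\lambda|A|+\Gamma_k(\lambda)$, we get
$\sum_i(\Delta_i-\lambda)_+\leq\Gamma_k(\lambda)$. Integrating over $\lambda$
gives $\sum_i(\Delta_i)_+^2\leq2\int\Gamma_k$. Integrating \eqref{eq:excess} in
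the same way gives
\[
\sum_ae_a^2\leq2\,\E\sum_{(a,b)\in M_\xi}c_\Lambda(a,b)^2\leq4\int\Gamma_k.
\]
By (b), $\sum_i(\Delta_i)_-^2\leq8\sum_ae_a^2\leq32\int\Gamma_k$.
\end{proof}

\subsection{Sub-Gaussian tails}

\begin{proposition}[From influences to concentration]\label{prop:conc}
Suppose that a number $\mathcal V$ satisfies
\begin{equation}\label{eq:V}
\sum_i\Delta_i^2\leq\mathcal V\qquad\text{and}\qquad
\Lambda\,\Gamma_k(\Lambda)\leq\mathcal V
\end{equation}
for all $\Lambda>0$ and all configurations of $k$ pairs in $S$. If $\mu$ is
supported in $S$, then for all $t>0$,
\[
\PP\left(\big|\hV_k^{(B)}-\Var_k(\mu)\big|\geq
\rho(k,d)\sqrt{\Big(\frac{5\mathcal V}k+\frac{D^4}{2B}\Big)\frac t{kn}}\right)
\leq2e^{-t}.
\]
\end{proposition}

\begin{proof}
We use the modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM}. Let
$X$ be a bounded function of independent variables, let $X_i$ be a bounded
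function of all of them but the $i$th, and let $\phi(x)=e^x-x-1$. Then for all
$s\in\R$,
\[
s\,\E[Xe^{sX}]-\E e^{sX}\log\E e^{sX}
\leq\sum_i\E\big[e^{sX}\phi(-s(X-X_i))\big].
\]
Let $z$ consist of $k$ independent pairs with law $\mu\otimes\mu$, and take
$X=H_\Lambda(z)$ and $X_i=H_\Lambda(z_{-i})$. Recall that
$|\Delta_i|\leq4\Lambda$ and that $\phi(x)\leq x^2$ for $|x|\leq1$. So for
$0<|s|\leq1/(4\Lambda)$ the right side is at most $s^2\mathcal V\,\E e^{sX}$.
Equivalently, the function $s^{-1}\log\E e^{s(X-\E X)}$, which tends to zero at
$s=0$, has derivative at most $\mathcal V$. Hence
$\log\E e^{s(X-\E X)}\leq s^2\mathcal V$ in this range.

Given any $s\neq0$, choose $\Lambda=1/(4|s|)$. By \eqref{eq:V},
$0\leq H-H_\Lambda\leq4|s|\mathcal V$, and therefore
\[
\log\E e^{s(H(z)-\E H(z))}\leq5s^2\mathcal V\qquad\text{for all }s\in\R.
\]
Changing the signs of one pair changes $T(z,\xi)$ by at most $2D^2$. The bounded
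differences inequality \cite[proof of Theorem 6.2]{BLM} gives
$\log\E_\xi e^{s(T(z,\xi)-H(z))}\leq s^2kD^4/2$. Now condition on the data and
use independence. The normalized estimator
$\hat\theta:=2\hV_k^{(B)}/\rho(k,d)$ satisfies
\[
\log\E e^{s(\hat\theta-\theta_k(\mu))}
\leq\frac{s^2}{kn}\Big(\frac{5\mathcal V}k+\frac{D^4}{2B}\Big),
\]
and Chernoff's bound finishes the proof.
\end{proof}

\begin{theorem}[Bound in terms of the support]\label{thm:cover}
If $\mu$ is supported in a set $S$ of diameter $D$, then for all $t>0$,
\[
\PP\left(\big|\hV_k^{(B)}-\Var_k(\mu)\big|\geq
C\rho(k,d)\sqrt{\Big(I_k(S)+\frac{D^4}{B}\Big)\frac t{kn}}\right)\leq2e^{-t}.
\]
\end{theorem}

\begin{proof}
Monotonicity gives $\Lambda\Gamma_k(\Lambda)\leq\int\Gamma_k$. By
Proposition~\ref{prop:infl}(c) and \eqref{eq:intGamma}, condition \eqref{eq:V}
holds with $\mathcal V=CkI_k(S)$.
\end{proof}

\begin{example}[Low-dimensional measures]\label{ex:lowdim}
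Suppose that $N(r)\leq(A/r)^{d'}$ for $0<r\leq D$, where $A\geq D$ and $d'>0$,
$d'\neq8$. Then, whatever the ambient dimension,
\[
I_k(S)\leq A^4\Big(\frac{k^{-4/d'}}4
+k^{-1/2}\int_{k^{-1/d'}}^1x^{3-d'/2}\,dx\Big)
\leq A^4\Big(\frac14+\frac2{|8-d'|}\Big)k^{-\kappa_{d'}}.
\]
\end{example}

\begin{example}[Clustered measures]
If $S$ is covered by $m$ balls of radius $\delta$, then
$I_k(S)\leq\frac14(\delta^4+D^4\sqrt{m/k})$. The estimator does not need to know
the clusters.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $d\neq8$]
A ball $S$ of radius $R$ has $N(r)\leq(1+2R/r)^d\leq(4R/r)^d$ for $r\leq2R$.
Example~\ref{ex:lowdim} gives $I_k(S)\leq\frac94(4R)^4k^{-\kappa_d}$. Apply
Theorem~\ref{thm:cover}.
\end{proof}

\section{Eight-dimensional measures}\label{sec:eight}

For a ball in $\R^8$, all dyadic scales above $k^{-1/8}$ contribute equally to
$I_k(S)$, so Theorem~\ref{thm:cover} loses a factor $\sqrt{\log k}$. To remove
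it, we use the fact that edges of very different lengths must occupy different
parts of space.

In this section $S=[0,1)^8$, for which \eqref{eq:Gamma} gives
\begin{equation}\label{eq:Gamma8}
\Gamma_j(\lambda)\leq C\sqrt j/\lambda\qquad(j\geq1,\ \lambda>0).
\end{equation}
Fix a configuration of $k$ pairs in $S$ and a level $\Lambda$. We may assume
$\Lambda\leq8$, since larger levels give the same cost. Let $(u,w)$ be the
optimal pair. Let $r_*$ be the power of $2$ with $k^{-1/8}/2<r_*\leq k^{-1/8}$.
Sums over $r$ run over the scales $\mathcal R:=\{1,\frac12,\dots,r_*\}$. Our
goal is the following estimate.

\begin{proposition}[Critical dimension]\label{prop:eight}
$\sum_{a\in Z}e_a^2\leq C\sqrt k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $d=8$, given
Proposition~\ref{prop:eight}]
By Proposition~\ref{prop:infl}(b), $\sum_i(\Delta_i)_-^2\leq C\sqrt k$. If
$|A|=j$, then Proposition~\ref{prop:infl}(a) and \eqref{eq:Gamma8} with
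$\lambda=j^{-1/4}$ give
$\sum_{i\in A}\Delta_i\leq\lambda j+\Gamma_j(\lambda)\leq Cj^{3/4}$. So the
$j$th largest $\Delta_i$ is at most $Cj^{-1/4}$, and
$\sum_i(\Delta_i)_+^2\leq C\sqrt k$. Together with \eqref{eq:Gamma8}, this
proves \eqref{eq:V} with $\mathcal V=C\sqrt k$. A ball of radius $R$ lies in a
translate of $3R\cdot S$, so the theorem follows from
Proposition~\ref{prop:conc} by scaling.
\end{proof}

\subsection{Describing the optimal pair}

\begin{lemma}[Tails of $w$]\label{lem:w}
For all $t>0$, $\E\sum_a(w_a-t)_+\leq C\sqrt k/t$. In particular,
$\E\|w\|_1\leq Ckr_*^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual}(b), after adding a constant, $u$ is a difference of two
convex $6$-Lipschitz functions on $[0,1]^8$ that vanish at the origin.
Bronshtein's theorem \cite{Bron} states that a uniformly bounded, uniformly
Lipschitz class of convex functions on $[0,1]^d$ has $\delta$-nets in the
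supremum norm of cardinality $\exp(O(\delta^{-d/2}))$. So for each $\delta>0$
there is a function $\psi_\delta$ of $\xi$ that takes at most
$\exp(C\delta^{-4})$ values and satisfies $\|u-\psi_\delta\|_\infty\leq\delta$.
We take $\psi_\delta=0$ for large $\delta$. The sub-Gaussian maximal inequality
gives
\[
\E\ip{\xi}{\psi_\delta-\psi_{2\delta}}\leq C\delta\sqrt k\cdot\delta^{-2}.
\]
Summing over $\delta,2\delta,4\delta,\dots$ yields
$\E\ip{\xi}{\psi_\delta}\leq C\sqrt k/\delta$.

Apply Lemma~\ref{lem:loc} with $L=\psi=\psi_{t/4}$, $\tau=\sum_a(w_a\wedge t)$,
and $\bar v=0$. Its left side is $H_\Lambda+\E\sum_a(w_a-t)_+$, and its error
terms add up to at most $C\sqrt k/t$. It remains to show that
$F_\ell(\eta)\leq T_\Lambda(z,\eta)$. For two signings with the same label, put
\[
\tilde u:=\frac{u'-u''}2,\qquad\tilde w:=\frac{(w'\wedge t)+(w''\wedge t)}2.
\]
We check that this pair is $\Lambda$-feasible. If one of
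$w'_a,w''_a,w'_b,w''_b$ exceeds $t$, then
$\tilde w_a+\tilde w_b\geq t/2\geq\tilde u_a-\tilde u_b$. Otherwise the
constraint at $(a,b)$ follows from Lemma~\ref{lem:dual}(c). This proves the
first claim, and the second is the case $t=r_*^2$.
\end{proof}

We next build one approximation of $u$ for each scale, with entropies and errors
that are summable over the scales.

\begin{lemma}[Summable descriptions]\label{lem:code}
After adding to $u$ a constant depending on $\xi$, we can write
$u=\psi_r+v_r+\bar v_r$ for each $r\in\mathcal R$ in such a way that, if $h_r$
is the Shannon entropy of $\psi_r$,
\[
\sum_rr^8h_r\leq C,\qquad
\sum_rr^{-4}\,\E\|v_r\|_2^2\leq Ck,\qquad
\sum_rr^2\big(\E|\ip{\xi}{\psi_r}|+\E\|\bar v_r\|_1\big)\leq C\sqrt k.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an extension with small gradient.} Define
\[
\varphi(x):=\min_{b\in Z}\big(u_b+w_b+4|x-b|^2\big).
\]
Feasibility gives $|\varphi(a)-u_a|\leq w_a$ for $a\in Z$. If $b$ attains the
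minimum at $x$, then for every $a\in Z$,
\begin{align*}
u_b+w_b+4|x-b|^2&\leq u_a+w_a+4|x-a|^2,\\
u_a-u_b&\leq w_a+w_b+2|x-a|^2+2|x-b|^2.
\end{align*}
Adding these shows $|x-b|^2\leq w_a+3|x-a|^2$. Since
$|\nabla\varphi(x)|=8|x-b|$ almost everywhere,
\begin{equation}\label{eq:grad}
|\nabla\varphi(x)|^2\leq192\,(w_a+|x-a|^2)\qquad\text{for all }a\in Z.
\end{equation}
Thus $\E|\nabla\varphi(x)|^2\leq192\varrho(x)^2$, where
$\varrho(x):=\min_a(\E w_a+|x-a|^2)^{1/2}$. The function $\varrho$ is
$1$-Lipschitz and does not depend on $\xi$.

Let $Q$ range over the half-open dyadic subcubes of $S$ that have side
$r_Q\in\mathcal R$ and contain $n_Q\geq1$ points of $Z$. Write $|Q|=r_Q^8$, and
set
\[
m_Q:=\frac{n_Q}{2k|Q|},\qquad
\gamma_Q:=\frac1{r_Q|Q|}\int_Q\varrho,\qquad
\beta_Q:=m_Q\gamma_Q^2.
\]

\emph{Step 2: a packing estimate.} We claim that
\begin{equation}\label{eq:carleson}
\sum_Q|Q|\beta_Q^\alpha\leq C\qquad\text{for }\alpha\in\{1/2,\,5/6\}.
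\end{equation}
For the cubes with $\gamma_Q\leq6$ we use the usual Carleson embedding argument.
On such a cube $\varrho\leq9r_Q$, and $\beta_Q^\alpha\leq6m_Q^\alpha\gamma_Q$.
Let $m^*(x):=\max_{Q\ni x}m_Q$. The maximal cubes with $m_Q>s$ are disjoint, so
$|\{m^*>s\}|\leq1/s$, and hence $\int_S(m^*)^\alpha\leq1/(1-\alpha)$. These
cubes therefore contribute at most
\[
6\int_Sm^*(x)^\alpha\sum_{r\geq\varrho(x)/9}\frac{\varrho(x)}r\,dx
\leq108\int_S(m^*)^\alpha\leq C.
\]
Now let $\gamma_Q>6$. Each $a\in Z\cap Q$ has
$r_Q\gamma_Q\leq\varrho(a)+3r_Q$, and so
$r_Q\gamma_Q\leq2\varrho(a)\leq2\sqrt{\E w_a}$. Summing over such cubes of side
$r$ and using Lemma~\ref{lem:w},
\[
\sum|Q|\beta_Q=\sum\frac{n_Q\gamma_Q^2}{2k}
\leq\frac{2\,\E\|w\|_1}{kr^2}\leq C(r_*/r)^2.
\]
Their total volume is at most one, so Jensen's inequality gives
$\sum|Q|\beta_Q^\alpha\leq C(r_*/r)^{2\alpha}$. Summing over $r$ proves
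\eqref{eq:carleson}.

Put $s_Q:=r_Q^2\gamma_Q$ and $R_Q:=r_Q\beta_Q^{1/12}$, and write
$[s:t]:=\max\{s/t,t/s\}$. Then
\begin{equation}\label{eq:RQ}
n_Qs_Q^2=2kR_Q^{12},\qquad
\sum_QR_Q^8\,[R_Q:r_Q]^2\leq\sum_Q|Q|\big(\beta_Q^{1/2}+\beta_Q^{5/6}\big)\leq C.
\end{equation}

\emph{Step 3: quantization.} Let $\varphi_Q$ be the average of $\varphi$ on $Q$,
and shift $u$ so that $\varphi_S=0$. For each of the $2^8$ children $Q'$ of $Q$,
let $\chi_{Q'}:=\varphi_{Q'}-\varphi_Q$. The Poincar\'e inequality gives
$|\chi_{Q'}|\leq Cr_Q|Q|^{-1}\int_Q|\nabla\varphi|$. By Minkowski's inequality,
$(\E\chi_{Q'}^2)^{1/2}\leq Cs_Q$. On $Z$ we have
\begin{equation}\label{eq:zeta}
u=\sum_Q\sum_{Q'}\chi_{Q'}\one_{Q'}+\zeta,\qquad|\zeta_a|\leq C(w_a+r_*^2).
\end{equation}
Indeed, at $a$ the double sum telescopes to the average of $\varphi$ on the
dyadic cube of side $r_*/2$ containing $a$. By \eqref{eq:grad}, this average is
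within $Cr_*(\sqrt{w_a}+r_*)$ of $\varphi(a)$.

We obtain $\psi_r$ by modifying the double sum. If $R_Q\geq r$, round each
$\chi_{Q'}$ toward zero to a multiple of $s_Q(r/R_Q)^4$. If $R_Q<r$, replace it
by zero.

An integer-valued variable whose absolute value has mean at most $K$ has entropy
at most $1+\log(1+2K)$, by comparison with the law proportional to $e^{-|j|/K}$.
For a rounded coefficient we can take $K=C(R_Q/r)^4$, so its entropy is at most
$CR_Q/r$. By subadditivity of entropy and \eqref{eq:RQ},
\[
\sum_rr^8h_r\leq C\sum_Q\sum_{r\leq R_Q}r^7R_Q\leq C\sum_QR_Q^8\leq C.
\]
Rounding does not increase absolute values, so Cauchy--Schwarz gives
\[
\sum_rr^2\,\E|\ip{\xi}{\psi_r}|
\leq C\sum_Q\sum_{r\leq R_Q}r^2s_Q\sqrt{n_Q}
\leq C\sqrt k\sum_QR_Q^8\leq C\sqrt k.
\]
Let $q_r:=u-\zeta-\psi_r$ be the quantization error. For $a\in Z$,
\[
\big(\E\,q_r(a)^2\big)^{1/2}\leq C\sum_{Q\ni a}s_Q\big(1\wedge(r/R_Q)^4\big)
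=Cr^2\sum_{Q\ni a}\frac{s_Q}{R_Q^2}\,[r:R_Q]^{-2}.
\]
Apply Cauchy--Schwarz, using $\sum_{Q\ni a}[r:r_Q]^{-2}\leq C$ and
$[r:r_Q]\leq[r:R_Q][R_Q:r_Q]$. This gives
\[
r^{-4}\,\E\,q_r(a)^2\leq C\sum_{Q\ni a}\frac{s_Q^2}{R_Q^4}\,
[r:R_Q]^{-2}\,[R_Q:r_Q]^2.
\]
Summing over $r$ and $a$ and using \eqref{eq:RQ} shows that
$\sum_rr^{-4}\E\|q_r\|_2^2\leq Ck$.

\emph{Step 4: the remainder.} Put $t_r:=r^3/r_*\geq r_*^2$. Split
$\zeta=\zeta_r+\bar v_r$, where $\zeta_r:=\zeta\one_{\{w\leq2t_r\}}$. By
\eqref{eq:zeta} and Lemma~\ref{lem:w},
\begin{align*}
\E\|\zeta_r\|_2^2&\leq Ct_r\big(\E\|w\|_1+kr_*^2\big)\leq Ckr^4\cdot\frac{r_*}r,\\
\E\|\bar v_r\|_1&\leq C\,\E\sum_a(w_a-t_r)_+\leq C\sqrt k\,r^{-2}\cdot\frac{r_*}r.
\end{align*}
Since $\sum_rr_*/r\leq2$, the lemma holds with $v_r:=q_r+\zeta_r$.
\end{proof}

\subsection{Counting long edges}

Call an ordered pair $(a,b)\in Z^2$ \emph{regular} if $|a-b|\geq6r_*$ and
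$|a-b|^2<\Lambda$. There is then a unique $r\in\mathcal R$ with
$6r\leq|a-b|<12r$. The \emph{type} of $(a,b)$ is the ordered pair $P=(Q_1,Q_2)$
of dyadic cubes of side $r_P:=r$ that contain $a$ and $b$. Let $\nu_P$ be the
expected number of edges of type $P$ in $M_\xi$, and let $p_P$ be the
probability that there is at least one.

\begin{lemma}[Packing of types]\label{lem:pack}
$\sum_Pr_P^8\,p_P\leq C$.
\end{lemma}

\begin{proof}
Fix $\xi$. Let $(a,b)$ and $(a',b')$ be regular edges of $M_\xi$, with midpoints
$o$ and $o'$. Exchanging partners does not lower the cost, so
$(a-a')\cdot(b-b')\geq0$. As in Minty's parametrization of monotone sets
\cite{Minty}, it follows that
\[
\big||a-b|-|a'-b'|\big|\leq|(a-a')-(b-b')|\leq|(a-a')+(b-b')|=2|o-o'|.
\]
For each type $P$ that occurs in $M_\xi$, choose one edge and take the ball of
radius $r_P$ around its midpoint. Two such balls with radii $r\geq4r'$ are
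disjoint, since otherwise $3r\leq6r-12r'\leq2(r+r')\leq5r/2$. At a single scale
a point lies in at most $C$ balls, because the cubes of their types are within
distance $Cr$ of it. So the balls have bounded overlap. They lie in $[-1,2]^8$,
and hence the sum of $r_P^8$ over the types that occur is at most $C$. Now
average over $\xi$.
\end{proof}

\begin{lemma}[Edges of likely types]\label{lem:likely}
For every integer $j\geq1$,
$\ \sum_{P:\,p_P>2^{-j}}r_P^4\,\nu_P\leq C\,2^{j/2}\sqrt k$.
\end{lemma}

\begin{proof}
Say that a type of scale $r$ is \emph{tight} for $\xi$ if some regular pair of
that type has slack less than $2r^2$ under the optimal pair for $\xi$. A type
and its reversal are never both tight. Indeed, if $(a,b)$ has type $(Q_1,Q_2)$
and $(a',b')$ has type $(Q_2,Q_1)$, then subtracting the nonnegative slacks at
$(a,b')$ and $(a',b)$ gives
\[
\sigma(a,b)+\sigma(a',b')\geq
c_\Lambda(a,b)+c_\Lambda(a',b')-c_\Lambda(a,b')-c_\Lambda(a',b)
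\geq72r^2-16r^2.
\]

Let $\mathcal B_r$ be the set of types of scale $r$ with $p_P>2^{-j}$. It does
not depend on $\xi$, and $\sum_rr^8|\mathcal B_r|\leq C2^j$ by
Lemma~\ref{lem:pack}. Apply Lemma~\ref{lem:loc} with $\tau=\|w\|_1$ and the
decomposition $u=\psi_r+v_r+\bar v_r$. Let the label consist of $\psi_r$ and the
set of tight types in $\mathcal B_r$. Its entropy is at most
$h_r+|\mathcal B_r|$.

Suppose that $\xi'$ and $\xi''$ have the same label and that $(a,b)$ has type
$P\in\mathcal B_r$. If $\sigma'(a,b)<2r^2$, then $P$ is tight for $\xi'$, and
hence for $\xi''$. Its reversal is then not tight for $\xi''$, so
$\sigma''(b,a)\geq2r^2$. In all cases, the reflected average has slack at least
$r^2$ at $(a,b)$. By Lemma~\ref{lem:dual}(a),
\[
F_\ell(\eta)\leq T_\Lambda(z,\eta)
-r^2\,\#\{\text{edges of $M_\eta$ with type in }\mathcal B_r\}.
\]
The two occurrences of $H_\Lambda$ in Lemma~\ref{lem:loc} cancel, leaving
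\[
r^2\sum_{P\in\mathcal B_r}\nu_P\leq\E\ip{\xi}{\psi_r}+2\,\E\|\bar v_r\|_1
+\sqrt{8(h_r+|\mathcal B_r|)\,\E\|v_r\|_2^2}.
\]
Multiply by $r^2$ and sum over $r$. By Lemma~\ref{lem:code} and Cauchy--Schwarz,
the right side becomes at most
\[
C\sqrt k+C\Big(\sum_rr^8(h_r+|\mathcal B_r|)\Big)^{1/2}
\Big(\sum_rr^{-4}\,\E\|v_r\|_2^2\Big)^{1/2}\leq C\,2^{j/2}\sqrt k.\qedhere
\]
\end{proof}

The factor $2^{j/2}$ is affordable because $e_a^2$ is the square of an
expectation, which gives unlikely edges little weight.

\begin{proof}[Proof of Proposition~\ref{prop:eight}]
Let $p_{a,P}$ be the probability that the edge of $M_\xi$ containing $a$ has
type $P$. Then $p_{a,P}\leq p_P$ and $\sum_ap_{a,P}=2\nu_P$. Separating short,
truncated, and regular edges,
\[
e_a\leq36r_*^2+\Lambda\,\PP(c(a)=\Lambda)+144\sum_Pr_P^2\,p_{a,P}.
\]
We square each term and sum over $a$. The first gives at most
$Ckr_*^4\leq C\sqrt k$. By \eqref{eq:excess} and \eqref{eq:Gamma8}, the second
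gives at most $4\Lambda\Gamma_k(\Lambda/2)\leq C\sqrt k$.

For the third, let $K_a:=\max_Pr_P^2\,p_{a,P}^{7/8}$, with $K_a=0$ if there are
no types. At each scale at most $C$ types involve $a$, so
\[
\sum_Pr_P^2\,p_{a,P}\leq C\sum_rr^2\big(1\wedge(K_a/r^2)^{8/7}\big)\leq CK_a.
\]
Grouping the types according to $2^{-j}<p_P\leq2^{1-j}$ and using
Lemma~\ref{lem:likely}, we conclude that
\[
\sum_aK_a^2\leq\sum_{a,P}r_P^4\,p_{a,P}^{7/4}
\leq2\sum_Pr_P^4\,p_P^{3/4}\nu_P
\leq C\sqrt k\sum_{j\geq1}2^{-3j/4}\,2^{j/2}\leq C\sqrt k.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

By scaling we may take $R=1$. The first two examples live on a coordinate axis,
so they are available in every dimension.

\begin{example}[Two atoms]\label{ex:two}
Let $\mu=\frac12(\delta_{-1}+\delta_1)$; compare the two-point example in
\cite[Section 6]{SGN}. The matching cost is $T=4|N-N'|$, where $N,N'$ are
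independent binomial $(k,\frac12)$ variables. We have $\E(N-N')^2=k/2$ and
\[
\frac{\sqrt k}2\leq\E|N-N'|=k\binom{2k}k4^{-k}\leq\sqrt{k/\pi}.
\]
So $\theta_k(\mu)\geq2/\sqrt k$, and the variance of $T$ is at least
$16k(\frac12-\frac1\pi)\geq2k$. Costs computed from different signings of one
configuration are conditionally independent and identically distributed, so
their covariances are nonnegative. Hence the variance of $\hV_k^{(B)}$ is at
least $\rho(k,d)^2/(2knB)$.
\end{example}

\begin{example}[A stepping stone]\label{ex:three}
Let $\mu=\frac{1-q}2(\delta_{-1}+\delta_1)+q\delta_0$ with $q=k^{-1/2}$. Let
$N_x$ and $N'_x$ count the points of the two samples at $x$. The sorted matching
is optimal. It has $|N_{-1}-N'_{-1}|$ edges crossing $(-1,0)$ and $|N_1-N'_1|$
edges crossing $(0,1)$. An edge crossing both intervals costs $4$ rather than
$2$. Therefore
\[
T=|N_{-1}-N'_{-1}|+|N_1-N'_1|
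+2(N_{-1}-N'_{-1}-N'_0)_++2(N'_{-1}-N_{-1}-N_0)_+.
\]
Each of the first two terms has mean at most $\sqrt{k/2}$. Each variable in
parentheses has mean $-kq$ and variance at most $k/2$. Since
$(x-kq)_+\leq x^2/(4kq)$, its positive part has mean at most $1/(8q)$. It
follows that
\[
\theta_k(\mu)\leq\frac1k\Big(\sqrt{2k}+\frac1{2q}\Big)
=\frac{\sqrt2+1/2}{\sqrt k}\leq\frac{2-1/12}{\sqrt k}.
\]
\end{example}

\begin{example}[Unit ball]\label{ex:ball}
Let $\mu$ be uniform on the unit ball of $\R^d$. A given point of the first
sample has a point of the second within distance $r$ with probability at most
$kr^d$. Taking $r=(2k)^{-1/d}$ gives
$\theta_k(\mu)\geq\frac12(2k)^{-2/d}\geq k^{-2/d}/8$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method with the Hellinger modulus of continuity, as in
\cite{DL}. For mutually singular probability measures $\nu,\nu'$ and
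$s\in[0,\pi/2]$, put $\mu^s:=\cos^2(s)\,\nu+\sin^2(s)\,\nu'$. The Hellinger
affinity $\int\sqrt{d\mu^s\,d\mu^{s'}}$ equals $\cos(s-s')$.

If $d\leq8$, take $\nu=\frac12(\delta_{-1}+\delta_1)$, $\nu'=\delta_0$, and
$\alpha=\arcsin(k^{-1/4})\leq\frac\pi2k^{-1/4}$. If $d>8$, take $\nu=\delta_0$,
$\nu'$ uniform on the ball, and $\alpha=\pi/2$. In both cases
$\alpha\geq k^{-1/4}$, and Examples~\ref{ex:two}--\ref{ex:ball} give
\[
|\theta_k(\mu^\alpha)-\theta_k(\mu^0)|\geq\frac{\alpha\,k^{-\kappa_d/2}}{6\pi}.
\]
Let $\delta:=\sqrt{t/(4kn)}$, so that $\delta\leq k^{-1/4}\leq\alpha\wedge1$.
Divide $[0,\alpha]$ into $\lceil\alpha/\delta\rceil\leq2\alpha/\delta$ equal
intervals. The endpoints $s,s'$ of one of them satisfy
\[
|s-s'|\leq\delta,\qquad
|\theta_k(\mu^s)-\theta_k(\mu^{s'})|\geq\frac{\delta\,k^{-\kappa_d/2}}{12\pi}.
\]
Since $\cos\delta\geq e^{-\delta^2}$ on $[0,1]$, the two laws of the $2kn$
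observations have affinity at least $e^{-2kn\delta^2}=e^{-t/2}$. For any test
between two laws, the two error probabilities add up to at least half the
squared affinity \cite[Lemma 2.3]{Tsy}. Consider the test that selects whichever
of $\Var_k(\mu^s)$ and $\Var_k(\mu^{s'})$ is closer to $\widehat V$. Under one
of the two measures it fails with probability at least $e^{-t}/4$. When it
fails, the error of $\widehat V$ is at least half the distance between the two
values, and so at least $\rho(k,d)\,\delta\,k^{-\kappa_d/2}/(48\pi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
For the upper bounds, integrate the tail in Theorem~\ref{thm:upper}, taking
$B=\lceil k^{\kappa_d}\rceil$ for the minimax statement. For the lower bounds,
use Theorem~\ref{thm:lower} with $t=1$, together with Example~\ref{ex:two} for
the term $1/B$.
\end{proof}

\section{Conclusion and Future Work}

Averaging over about $k^{\kappa_d}$ random swaps makes the empirical
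$k$-variance minimax optimal, up to an absolute constant, among measures of
bounded support. No smaller order of swaps suffices for this estimator. The
hardest measures have thinly connected clusters when $d\leq8$ and are spread
through the ball when $d\geq8$. Several questions remain:
\begin{itemize}
\item For a general set of covering dimension eight, Theorem~\ref{thm:cover}
contains a factor $\sqrt{\log k}$ that Section~\ref{sec:eight} removes for
subsets of $\R^8$. Is it needed for some other sets?
\item What is the minimax rate when bounded support is replaced by a moment
condition?
\item Can a different estimator attain the optimal rate with a bounded number of
assignment problems per configuration?
\item How well can $\Var_k(\mu)$ be estimated from fewer than $2k$ observations?
\end{itemize}

\end{document}
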